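\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\inprod}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cvx}{Cvx}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{A Law of the Iterated Logarithm for Zeroth-Order Convex Optimization with Sharp Dependence on the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
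\maketitle

\begin{abstract}
This letter determines the best almost sure rate at which a convex function of $n$ variables can be minimized from noisy function values. Up to absolute constants, the error after $t$ queries is $nV\sqrt{\log\log t/t}$, where $V^2$ bounds the second moment of the noise. The rate is attained on every convex body by a zeroth-order mirror descent algorithm that needs no smoothness and admits a biased oracle. Conversely, for every algorithm there is one fixed smooth convex function on which, with probability one, the error is at least of this order infinitely often. The algorithm replaces Gaussian smoothing by an approximated subgradient that has no smoothing error and has second moment of order $n^2$. A finite time analysis shows that the query complexity at accuracy $\epsilon$ and high confidence $1-\delta$ is of exact order $n^2V^2\epsilon^{-2}\log(1/\delta)$. It also gives an expected error of order $t^{-1/2}$, with no logarithm of $t$, in every dimension.
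\end{abstract}

\section{Introduction}
A zeroth-order algorithm sees its objective only through noisy evaluations. Such an algorithm is usually run once, so it matters what happens along a single trajectory. Paul, Mahindrakar and Kalaimani \cite{PMK} studied this question for zeroth-order mirror descent with the Gaussian approximation of \cite{NS}. Their objective is convex and possibly non-smooth. Each evaluation carries its own noise, with second moment at most $V^2$ and bias at most $B$. They showed that the function value of the averaged iterate converges almost surely to a neighbourhood of the optimal value. They also exhibited a trade-off: a small smoothing radius reduces the smoothing error, but it amplifies the bias and the variance.

This leaves open how fast a trajectory can converge under such an oracle, and how the answer depends on the dimension $n$. Laws of the iterated logarithm are classical for stochastic approximation near a smooth nondegenerate solution \cite{Pel}. They describe a given recursion, and they do not cover general convex functions.

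Much more is known for a fixed number $T$ of queries. For bounded functions and unit noise, an error of $\mathrm{poly}(n,\log T)/\sqrt T$ is attainable \cite{AFHKR,BLNR,BLE,Lat}. The best general upper bound on the expected error is $n^{1.354}\,\mathrm{polylog}(nT)/\sqrt T$, due to Obozov, Dvinskikh and Gasnikov \cite{ODG}, who reach high confidence by repeating the whole procedure. The best lower bound for large $T$ is of order $n^{5/4}/\sqrt T$ \cite{RH,ODG}. For $n=1$ the logarithms were removed recently \cite{CRTA}. These results do not determine the almost sure rate. The powers of $\log T$ in the upper bounds hide an iterated logarithm, the hard function in the lower bounds changes with $T$, and the two powers of $n$ differ.

We show that the almost sure rate can be found completely, including the power of $n$. The contributions are as follows.
\begin{enumerate}
\item We construct an approximated subgradient that satisfies the subgradient inequality exactly in expectation, for all convex functions at once, with second moment of order $n^2$ (Lemma~\ref{lem:probe}). It has no smoothing radius.
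\item We prove that the optimal almost sure rate is $nV\sqrt{\log\log t/t}$ on every convex body, for both smooth and non-smooth functions (Theorem~\ref{thm:lil}). Its coefficient $n$ is smaller than the coefficient $n^{5/4}$ that is unavoidable in the worst-case expected error.
\item We prove that accuracy $\epsilon$ and confidence $1-\delta$ cost $O(n^2\epsilon^{-2}(n^2\log(2n)+\log(1/\delta)))$ queries in normalized units, even with a bias of order $\epsilon/n$. The term containing $\delta$ is optimal (Theorem~\ref{thm:conc}). The logarithm-free expected rate of \cite{CRTA} follows in all dimensions (Corollary~\ref{cor:mean}).
\end{enumerate}

Several ideas come from earlier work. Exponential weights with kernel estimates were used for convex bandits in \cite{BLE}. Inequalities of the type of Lemma~\ref{lem:var} are known as information ratio bounds \cite{Lat}. Their conversion into estimators by duality is due to \cite{LG}, and a high-probability theory is in \cite{FRSS}. At constant confidence and up to logarithms, our estimator gives the error $n^{3/2}/\sqrt T$ that already follows from \cite{BJLR}. What is new here is an inequality with no logarithmic loss, proved by convolving a self-consistent Gibbs measure with itself on a cone. Our update uses the bonus of \cite{ACFS} and a soft truncation in the spirit of \cite{Cat}. The lower bound nests infinitely many smoothed copies of an example of \cite{BLS}; the idea of hiding a direction also appears in \cite{RL}.

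All results count queries. The estimator is obtained from an existence proof, and no claim is made about running time.

\section{Notation and Mathematical Preliminaries}
The Euclidean norm is $\norm{\cdot}$, and $a_+=\max\{a,0\}$. A convex body is a compact convex set with nonempty interior. For a convex body $K$, let $\Cvx(K)$ be the cone of convex Lipschitz functions on $K$, with any Lipschitz constant, and let $\osc_Kf=\max_Kf-\min_Kf$. The right derivative in direction $v$ is $\partial_v$, and $\KL$ is relative entropy. The letter $C$ denotes absolute constants, and $C_n$ denotes constants depending only on $n$. We abbreviate almost surely to a.s.

The first lemma collects standard facts.
\begin{lemma}\label{lem:facts}
\begin{enumerate}
\item[(a)] Marginals of a log-concave density are log-concave \cite{Pre}. A nonnegative random variable $s$ with a log-concave density satisfies $\E s^2\le2(\E s)^2$ \cite{BMP}.
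\item[(b)] If $P\subset\R^n$ is a convex body with centroid $c$ and $\ell$ is linear, then $\osc_P\ell\le(n+1)(\max_P\ell-\ell(c))$. Some affine image of $P$ lies between the balls of radii $1$ and $n$ about the origin \cite{Sch}.
\item[(c)] If $E_k\in\mathcal G_k$ for a filtration $\{\mathcal G_k\}$ and $\sum_k\PP(E_k|\mathcal G_{k-1})=\infty$ a.s., then infinitely many $E_k$ occur a.s. \cite{Wil}.
\item[(d)] On a Polish space, $\KL(\cdot\|\gamma)$ is weakly lower semicontinuous and has weakly compact sublevel sets \cite{DE}.
\item[(e)] If $\QQ_0(E)\ge\frac12$, then $\QQ(E)\ge\frac14\exp(-2\KL(\QQ_0\|\QQ))$.
\end{enumerate}
\end{lemma}
Part (e) follows from the data processing bound $\KL(\QQ_0\|\QQ)\ge\QQ_0(E)\log(1/\QQ(E))-\log2$.

\begin{lemma}\label{lem:net}
For a convex body $K\subset\R^n$ and $0<\theta<1$, there is a set $\mathcal N(K,\theta)\subset K$ of at most $(4/\theta)^n$ points that meets every translate of $\theta K$ contained in $K$.
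\end{lemma}
\begin{proof}
The average of $\vol(K\cap(2x-K))$ over $x\in K$ is $2^{-n}\vol K$. After a translation, $K'=K\cap(-K)$ therefore has volume at least $2^{-n}\vol K$. Take a maximal set of points $p\in(1-\theta)K$ for which the sets $p+\frac\theta2K'$ are disjoint. These sets lie in $K$, so there are at most $(4/\theta)^n$ of them. If $x+\theta K\subseteq K$, comparison of support functions gives $x\in(1-\theta)K$. By maximality, some chosen $p$ lies in $x+\theta K'\subseteq x+\theta K$.
\end{proof}

\section{Problem Statement}
Let $\X\subset\R^n$ be a known convex body of diameter $D$, and let $f:\R^n\to\R$ be an unknown convex function. The problem is
\begin{equation}\tag{CP}
f^*=\min_{x\in\X}f(x).
\end{equation}
The function $f$ is automatically Lipschitz on $\X$, but the constant is not given. At time $t$, a possibly randomized algorithm queries a point $x_t$, receives $\hat f(x_t)=f(x_t)+e_t$, and reports a point $z_t\in\X$. Let $\mathcal H_t$ be generated by $x_1,\dots,x_t$, by $e_1,\dots,e_{t-1}$ and by the random numbers used so far. New random numbers are independent of the past.

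\begin{assumption}\label{as:oracle}
There are known numbers $V>0$ and $V\ge B_1\ge B_2\ge\dots\ge0$ such that, for all $t$,
\[
|\E[e_t|\mathcal H_t]|\le B_t,\qquad \E[e_t^2|\mathcal H_t]\le V^2\qquad\text{a.s.}
\]
\end{assumption}

\begin{remark}
The biased oracle of \cite{PMK} corresponds to $B_t\equiv B$. The condition $B_1\le V$ is no restriction, by Jensen's inequality. Our algorithm queries only points of $\X$. Our lower bounds allow queries anywhere in $\R^n$ and use the \emph{Gaussian oracle}, whose errors are independent $N(0,V^2)$ variables.
\end{remark}

The \emph{$(b,r)$-estimate} $\tilde f(x)$ is the usual median of means: query $x$ in $r$ consecutive blocks of length $b$, and take a median of the block averages. If the bias of these queries is at most $B$, then, conditionally on the past,
\begin{equation}\label{eq:mom}
\PP\big(|\tilde f(x)-f(x)|>B+2V/\sqrt b\big)\le e^{-r/8}.
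\end{equation}
Indeed, the centred errors are martingale differences. By Chebyshev's inequality, each block misses this accuracy with conditional probability at most $1/4$. The Azuma--Hoeffding inequality then bounds the probability that at least half of the blocks miss it.

\section{Zeroth-Order Mirror Descent Algorithm}
Put $\kappa=14(n+1)$. The algorithm performs mirror descent on probability vectors over a finite set of candidate points.

Let $K$ be a convex body, let $\Y\subset K$ be finite, and let $q$ be a positive probability vector on $\Y$ with barycentre $\bar y=\sum_yq(y)y$. A \emph{probe} for $q$ consists of a probability measure $w$ on $K$ and Borel functions $\psi_y:K\to\R$, $y\in\Y$, such that
\begin{align}
&\sum_yq(y)\psi_y(u)=0,\qquad\sum_yq(y)\psi_y(u)^2\le\kappa^2 &&\text{for all }u\in K,\label{eq:probe1}\\
&g(y)\ge g(\bar y)+\int\psi_y\,g\,dw&&\text{for all }y\in\Y,\ g\in\Cvx(K).\label{eq:probe2}
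\end{align}
Inequality \eqref{eq:probe2} is the subgradient inequality, with the integral in place of $\inprod{\nabla g(\bar y)}{y-\bar y}$. Lemma~\ref{lem:probe} shows that a probe always exists.

We first describe a procedure $\mathrm{Run}(K,M,\epsilon,\delta)$. Here $K\subseteq\X$ is a convex body, $M$ is a bound on $\osc_Kf$, $\epsilon$ is the accuracy and $\delta$ is the failure probability. If $\epsilon>M$, the procedure returns any point of $K$. Otherwise it sets
\[
\sigma=M+2V,\qquad B=\frac{\epsilon}{8\kappa},\qquad N=(64(n+3))^n,\qquad\epsilon_i=2^{-i}M,
\]
lets $I$ be the least $i\ge0$ with $\epsilon_i\le N\epsilon$, and performs two stages.

\emph{Localization.} Start from $K_0=K$. For $i=0,\dots,I-1$, compute the $(b_i,r_i)$-estimate at every point of $\mathcal N(K_i,\frac1{16(n+3)})$, where
\[
b_i=\lceil(64V/\epsilon_i)^2\rceil,\qquad r_i=\lceil8\log(2^{I-i+1}N/\delta)\rceil.
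\]
Retain the points whose estimate is within $\epsilon_i/4$ of the smallest estimate. Let $P_i$ be their convex hull and $c_i$ its centroid, and put $K_{i+1}=K_i\cap(2P_i-c_i)$. If $P_i$ has empty interior, put $K_{i+1}=K_i$ instead.

\emph{Mirror descent.} Let $q_1$ be uniform on $\Y=\mathcal N(K_I,\epsilon/(8\epsilon_I))$, and set
\[
\alpha=\frac{\epsilon}{8\kappa^2\sigma^2},\qquad\mathsf L=\log|\Y|+2\log\frac4\delta+1,\qquad T=\Big\lceil\frac{4\mathsf L}{\alpha\epsilon}\Big\rceil.
\]
In round $j=1,\dots,T$, take a probe $(w_j,\psi^j)$ for $q_j$ and draw $u_j\sim w_j$. Query $u_j$ and the barycentre $\bar y_j$ of $q_j$. The approximated subgradient is
\[
\tilde g_j(y)=\psi^j_y(u_j)\big(\hat f(u_j)-\hat f(\bar y_j)\big),\qquad y\in\Y.
\]
With $\rho_j(y)=\|\psi^j_y\|_{L^2(w_j)}$, define the bonus $\beta_j(y)=\frac12\alpha^2\sigma^2\rho_j(y)^2+2\alpha B\rho_j(y)$. Let $m_j(y)$ be the number
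\[
e^{-\arsinh(\alpha\tilde g_j(y))}+\beta_j(y)
\]
rounded up to a multiple of $1/T$. The next iterate is
\begin{equation}\label{eq:md}
q_{j+1}=\argmin_q\big\{\inprod{-\log m_j}{q}+\KL(q\|q_j)\big\},\quad\text{that is,}\quad q_{j+1}(y)=\frac{q_j(y)m_j(y)}{W_j},
\end{equation}
where $W_j=\sum_yq_j(y)m_j(y)$. The procedure returns $z=\frac1T\sum_j\bar y_j$. Because of the rounding, only countably many bodies and vectors $q_j$ can occur. Nets and probes can thus be fixed in advance, and no measurability question arises.

The complete algorithm has no horizon. Its epoch $k\ge2$ consists of the times $2^k<t\le2^{k+1}$ and has two steps.
\begin{enumerate}
\item Take a set $G_k\subset\X$ of at most $(1+2kD)^n$ points that is within distance $1/k$ of every point of $\X$. Compute the $(1,\lceil8\log(k^2|G_k|)\rceil)$-estimate at each of its points, and retain those within $7V$ of the smallest estimate. Let $K^{(k)}$ consist of the points of $\X$ within distance $1/k$ of the convex hull of the retained points.
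\item Return the output of $\mathrm{Run}(K^{(k)},15V,\epsilon^{(k)},k^{-2})$, where
\begin{equation}\label{eq:epsk}
\epsilon^{(k)}=8\kappa B_{2^k}+17nV\sqrt{\frac{2C_1(n^2\log(2n)+2\log k)}{2^k}}
\end{equation}
and $C_1$ is the absolute constant of Lemma~\ref{lem:run}.
\end{enumerate}
Unused queries are discarded, and an epoch that runs out of queries returns an arbitrary point of $\X$. The reported point $z_t$ is the output of the last completed epoch, and is arbitrary before the first one ends.

\section{Main Result}
We first construct the probes. The almost sure rate and the finite time bounds follow.

\subsection{Properties of the Approximated Subgradient}
The key step is the following lemma. For a given convex function, one measure detects every convex competitor with a noticeably smaller minimum.

\begin{lemma}\label{lem:cert}
Let $K\subset\R^n$ be a convex body, $h\in\Cvx(K)$ and $\epsilon>0$. There is a probability measure $w$ on $K$ such that, for every $g\in\Cvx(K)$,
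\[
\norm{g-h}_{L^2(w)}\le\frac{\epsilon}{7(n+1)}\quad\Longrightarrow\quad\min_Kg\ge\min_Kh-\epsilon.
\]
\end{lemma}
\begin{proof}
Subtracting a constant from both functions, assume $\min_Kh=0$. Put $d=n+1$ and consider the open convex cone
\[
\mathbb K=\{(sx,s):x\in\operatorname{int}K,\ s>0\}\subset\R^d.
\]
For $z=(sx,s)$, write $s(z)=s$ and $x(z)=x$, and define
\[
H(z)=s\,(h(x)+\epsilon),\qquad G(z)=s\,(g(x)+\epsilon).
\]
Both functions are convex, positively homogeneous and Lipschitz on $\mathbb K$, and $H\ge\epsilon s$. We have to show that $G\ge0$.

\emph{Step 1: the measure $w$.} For a probability density $p$ on $\mathbb K$ with finite first moment, let
\[
\mathcal E(p)=\frac12\iint H(z+z')p(z)p(z')\,dz\,dz'+\int p\log p.
\]
Let $\gamma$ be the probability density on $\mathbb K$ proportional to $e^{-\epsilon s/2}$. Up to an additive constant, $\mathcal E(p)$ equals
\[
\KL(p\|\gamma)+\frac12\iint\Big(H-\frac\epsilon2s\Big)(z+z')\,p(z)p(z')\,dz\,dz'.
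\]
The function $H-\epsilon s/2\ge\epsilon s/2$ is nonnegative and extends continuously to the closure of $\mathbb K$. By Lemma~\ref{lem:facts}(d), the last display is a lower semicontinuous functional of a probability measure on that closure, with compact sublevel sets. It is finite at $\gamma$, and it is finite only at densities with finite first moment. Hence $\mathcal E$ has a minimizer $p$.

The function $U(z)=\int H(z+z')p(z')\,dz'$ is convex and Lipschitz, and $U\ge\epsilon s$. Let $p_1$ be the probability density on $\mathbb K$ proportional to $e^{-U}$. Convexity of $\int p\log p$ gives, as $\theta\downarrow0$,
\[
0\le\mathcal E((1-\theta)p+\theta p_1)-\mathcal E(p)\le\theta\Big[\int U(p_1-p)+\int p_1\log p_1-\int p\log p\Big]+O(\theta^2).
\]
The bracket equals $-\KL(p\|p_1)$. Therefore $p=p_1$, and in particular $p$ is log-concave.

Let $Z,Z'$ be independent with density $p$. At the density of $\lambda Z$, the functional $\mathcal E$ equals $\frac\lambda2\E H(Z+Z')-d\log\lambda+\int p\log p$. This is minimal at $\lambda=1$, so $\E H(Z+Z')=2d$ and $\E s(Z)\le d/\epsilon$. By Lemma~\ref{lem:facts}(a),
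\[
\E\,s(Z+Z')^2=2\E\,s(Z)^2+2(\E\,s(Z))^2\le6d^2/\epsilon^2.
\]
Define
\[
w(A)=\frac{\E[s(Z+Z')^2\,\mathbf 1\{x(Z+Z')\in A\}]}{\E\,s(Z+Z')^2}.
\]
This measure does not depend on $g$. If $g$ satisfies the hypothesis, then $\Delta=G-H$ satisfies
\begin{equation}\label{eq:delta}
\E\,\Delta(Z+Z')^2\le\frac{6d^2}{\epsilon^2}\norm{g-h}^2_{L^2(w)}\le\frac6{49}<\frac18.
\end{equation}

\emph{Step 2: an estimate along lines.} Fix $y\in\operatorname{int}K$, and put $v=(y,1)$ and $S=\partial_vU$. For $\zeta\in\R^n\times\{0\}$, the line $\zeta+rv$ meets $\mathbb K$ in a half-line $r>r_0$. Let $\pi(r)$ be the conditional density of $Z$ on this line and $\Pi(r)$ its distribution function. Along the line, $S$ is bounded and nondecreasing, $\pi$ is bounded and decays exponentially, and $\pi'=-S\pi$ almost everywhere. Thus
\[
0<\pi(r)=\int_r^\infty S\pi\le m:=\int S_+\pi.
\]
If $S(r)<0$, monotonicity gives $|S(r)|\Pi(r)\le\int_{r_0}^r(-S)\pi\le\pi(r)\le m$. Hence $S^2\Pi^2\le S_+^2+m^2$ on the whole half-line.

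Put $\eta=2(S\Pi-\pi)$, so that $(2\pi\Pi)'=-\eta\pi$. We have $\eta^2\pi=4S^2\Pi^2\pi+4(\pi^2\Pi)'$, and $\pi^2\Pi$ vanishes at both ends of the half-line. Consequently,
\[
\int\eta^2\pi=4\int S^2\Pi^2\pi\le4\int S_+^2\pi+4m^2\le8\int S_+^2\pi.
\]
Regard $\eta$ as a function on $\mathbb K$ and average over the lines. This gives
\begin{equation}\label{eq:score}
\E\,\eta(Z')^2\le8\,\E S_+(Z)^2,\qquad\E S_+(Z)>0.
\end{equation}

\emph{Step 3: the sign of $G(v)$.} Let $\tilde Z$ be obtained by choosing the line as for $Z'$, and then the position on it with density $2\pi\Pi$. This is the density of the larger of two independent samples from $\pi$. Fix $z\in\mathbb K$. Since $\partial_vH$ is nondecreasing along each line,
\[
\E\,\partial_vH(z+\tilde Z)\ge\E\,\partial_vH(z+Z')=S(z).
\]
The density $2\pi\Pi$ vanishes at $r_0$ and decays exponentially, and $\Delta$ is Lipschitz. Integration by parts on each line therefore gives
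\[
\E\,\partial_v\Delta(z+\tilde Z)=\E[\Delta(z+Z')\eta(Z')].
\]
Finally, $G$ is subadditive and homogeneous, so $\partial_vG\le G(v)$ everywhere. Combining these three facts,
\[
G(v)\ge S(z)+\E[\Delta(z+Z')\eta(Z')].
\]
Multiply by $S_+(z)p(z)$ and integrate. The Cauchy--Schwarz inequality and the independence of $Z$ and $Z'$ give
\[
G(v)\,\E S_+(Z)\ge\E S_+(Z)^2-\Big(\E\Delta(Z+Z')^2\cdot\E S_+(Z)^2\cdot\E\eta(Z')^2\Big)^{1/2}.
\]
The right side is nonnegative by \eqref{eq:delta} and \eqref{eq:score}. Thus $g(y)+\epsilon=G(v)\ge0$ on the interior of $K$, and on all of $K$ by continuity.
\end{proof}

\begin{lemma}\label{lem:var}
Let $q$ be a probability vector on a finite set $\Y\subset K$, with barycentre $\bar y$. Let $g_y\in\Cvx(K)$ for $y\in\Y$, and put $h=\sum_yq(y)g_y$. Then
\begin{equation}\label{eq:var}
\sum_yq(y)\big(g_y(\bar y)-g_y(y)\big)\le\kappa\max_{u\in K}\Big(\sum_yq(y)\big(g_y(u)-h(u)\big)^2\Big)^{1/2}.
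\end{equation}
\end{lemma}
\begin{proof}
Subtracting one linear function from every $g_y$ changes neither side. Since $h$ is convex and Lipschitz, it has a subgradient at $\bar y$, so we may assume that $\bar y$ minimizes $h$ on $K$. Let $\tau$ be the maximum in \eqref{eq:var}. For $\epsilon>0$, take $w$ from Lemma~\ref{lem:cert}. Then $\sum_yq(y)\norm{g_y-h}^2_{L^2(w)}\le\tau^2$, and Markov's inequality gives
\[
q\{y:h(\bar y)-g_y(y)>\epsilon\}\le\min\{1,\ 49(n+1)^2\tau^2/\epsilon^2\}.
\]
Integrating over $\epsilon>0$ bounds the left side of \eqref{eq:var} by $14(n+1)\tau$.
\end{proof}

\begin{lemma}\label{lem:probe}
Every positive probability vector $q$ on a finite subset $\Y$ of a convex body $K$ has a probe.
\end{lemma}
\begin{proof}
For a continuous map $g=(g_y):K\to\R^{\Y}$, denote the left and right sides of \eqref{eq:var} by $J(g)$ and $\Phi(g)$. Then $J$ is linear, $\Phi$ is a seminorm, and $J\le\Phi$ on the convex cone $\mathcal A=\Cvx(K)^{\Y}$. The functional
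\[
\Phi'(g)=\inf_{a\in\mathcal A}\{\Phi(g+a)-J(a)\}
\]
is sublinear. It satisfies $-\Phi\le\Phi'\le\Phi$, and $\Phi'(-a)\le-J(a)$ for $a\in\mathcal A$. The Hahn--Banach theorem gives a linear functional $\Lambda\le\Phi'$. Thus $|\Lambda|\le\Phi$ everywhere and $\Lambda\ge J$ on $\mathcal A$.

We have $\Phi(g)\le\kappa\max_u\norm{g(u)}_{L^2(q)}$. By the Riesz representation theorem for vector measures,
\[
-\Lambda(g)=\int\sum_yq(y)\psi_y(u)g_y(u)\,w(du)
\]
for a probability measure $w$ and Borel functions with $\sum_yq(y)\psi_y^2\le\kappa^2$. When all components of $g$ are equal, $\Phi(g)=0$ and hence $\Lambda(g)=0$. So $\sum_yq(y)\psi_y=0$ outside a $w$-null set, on which we redefine $\psi$ to be zero. This proves \eqref{eq:probe1}. For \eqref{eq:probe2}, apply $\Lambda\ge J$ to a member of $\mathcal A$ whose only nonzero component has index $y$, and divide by $q(y)$.
\end{proof}

\subsection{Almost Sure Convergence and Its Optimal Rate}
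\begin{theorem}\label{thm:lil}
Let $n\ge1$ and let $\X\subset\R^n$ be any convex body.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:oracle}, for every convex $f$, the algorithm of Section~IV satisfies a.s., for all large $t$,
\[
f(z_t)-f^*\le Cn\Big(B_{\lceil t/4\rceil}+V\sqrt{\frac{\log\log t}{t}}\Big).
\]
\item[(b)] Let $L_0,L_1>0$. For every algorithm there is a convex function $f$ on $\R^n$, which is $L_0$-Lipschitz and has an $L_1$-Lipschitz gradient, such that with the Gaussian oracle
\[
\limsup_{t\to\infty}\sqrt{\frac{t}{\log\log t}}\,\big(f(z_t)-f^*\big)\ge\frac{nV}{56}\qquad\text{a.s.}
\]
\end{enumerate}
\end{theorem}
The proof uses three lemmas. The first two analyse one call of $\mathrm{Run}(K,M,\epsilon,\delta)$. In both we suppose that $\osc_Kf\le M$, that $0<\epsilon\le M$ and $0<\delta<1$, and that the bias during the call is at most $B=\epsilon/(8\kappa)$.

\begin{lemma}\label{lem:md}
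Conditionally on the localization stage, $f(z)\le\min_\Y f+3\epsilon/4$ with probability at least $1-\delta/2$.
\end{lemma}
\begin{proof}
Write $\E_j$ for expectation given everything before round $j$, and put $\xi_j(y)=\alpha\tilde g_j(y)$. Given also $u_j$, the difference $\hat f(u_j)-\hat f(\bar y_j)$ has second moment at most $\sigma^2$, and its mean is within $2B$ of $f(u_j)-f(\bar y_j)$. Applying \eqref{eq:probe2} to $f-f(\bar y_j)$, we obtain
\begin{equation}\label{eq:xi}
\E_j\xi_j(y)\le\alpha\big(f(y)-f(\bar y_j)\big)+2\alpha B\rho_j(y),\qquad\E_j\xi_j(y)^2\le\alpha^2\sigma^2\rho_j(y)^2.
\end{equation}
We also use $e^{\pm\arsinh\xi}=\sqrt{1+\xi^2}\pm\xi\le1\pm\xi+\xi^2/2$.

By \eqref{eq:probe1}, $\sum_yq_j(y)\xi_j(y)=0$ and $\sum_yq_j(y)\rho_j(y)^2\le\kappa^2$. Hence
\begin{equation}\label{eq:W}
\E_jW_j\le1+\alpha^2\sigma^2\kappa^2+2\alpha\kappa B+1/T.
\end{equation}

Let $y^*$ minimize $f$ on $\Y$, and put $\Delta_j=f(\bar y_j)-f(y^*)$ and $\beta=\beta_j(y^*)$. Note that $|\alpha\Delta_j|\le\alpha M\le1/2$. By \eqref{eq:xi},
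\[
A:=\E_je^{\arsinh\xi_j(y^*)}\le1+\beta-\alpha\Delta_j.
\]
The map $x\mapsto(1/x+\beta)^{-1}$ is concave on $(0,\infty)$, and $1/A\ge2-A$. Jensen's inequality gives
\begin{equation}\label{eq:m}
\E_j\frac1{m_j(y^*)}\le\frac1{1/A+\beta}\le\frac1{1+\alpha\Delta_j}.
\end{equation}
Apply Markov's inequality to the two products below, using \eqref{eq:W} and \eqref{eq:m}. With probability at least $1-\delta/2$,
\[
\prod_j\frac{1+\alpha\Delta_j}{m_j(y^*)}\le\frac4\delta,\qquad\prod_jW_j\le\frac4\delta\exp\big(T\alpha^2\sigma^2\kappa^2+2T\alpha\kappa B+1\big).
\]
Since $q_{T+1}(y^*)\le1$, the update \eqref{eq:md} gives $\prod_jm_j(y^*)\le|\Y|\prod_jW_j$. Take logarithms, and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, together with $M\le\kappa\sigma$. By convexity,
\[
f(z)-f(y^*)\le\frac1T\sum_j\Delta_j\le2\kappa B+2\alpha\kappa^2\sigma^2+\frac{\mathsf L}{\alpha T}\le\frac{3\epsilon}4.\qedhere
\]
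\end{proof}

The localization stage uses nets of exponential size. It stops at an accuracy exponentially coarser than $\epsilon$, so its total cost is small.

\begin{lemma}\label{lem:run}
With probability at least $1-\delta$, the output satisfies $f(z)\le\min_Kf+\epsilon$. Whatever the responses are, the number of queries is at most
\begin{equation}\label{eq:cost}
C_1\frac{n^2\sigma^2}{\epsilon^2}\Big(\Gamma+\log\frac1\delta\Big),\qquad\Gamma=n\min\Big\{n\log(2n),\ \log\frac{2M}\epsilon\Big\},
\end{equation}
where $C_1$ is an absolute constant.
\end{lemma}
\begin{proof}
Let $x^*$ minimize $f$ on $K$, and normalize $f(x^*)=0$. Each localization net has at most $N$ points, and $B\le\epsilon_i/32$ for $i<I$. By \eqref{eq:mom}, with probability at least $1-\delta/2$, every estimate of every step $i$ is accurate to $\epsilon_i/16$. On this event we prove by induction that
\begin{equation}\label{eq:inv}
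x^*\in K_i,\quad\text{and}\quad\{x\in K_i:f(x)\le\epsilon_i\}\text{ contains a translate of }K_i/2.
\end{equation}
This is clear for $i=0$. Suppose it holds for some $i<I$, and put $A=\{x\in K_i:f(x)\le\epsilon_i/8\}$ and $\tau=1/(n+3)$. Contraction towards $x^*$ shows that $A$ contains a translate of $K_i/16$. So, for every $x\in A$, the subset $(1-\tau)x+\tau A$ of $A$ contains a net point.

Net points in $A$ have estimates at most $3\epsilon_i/16$, and all estimates are at least $-\epsilon_i/16$. Hence all net points in $A$ are retained. Every retained point has value at most $(3+4+1)\epsilon_i/16$, so $f\le\epsilon_{i+1}$ on $P_i$.

For a nonzero linear function $\ell$, it follows that $\max_{P_i}\ell\ge\max_A\ell-\tau\osc_A\ell$. Adding the same inequality for $-\ell$ gives $\osc_{P_i}\ell\ge(1-2\tau)\osc_A\ell>0$. Thus $P_i$ is a convex body, and Lemma~\ref{lem:facts}(b) yields
\[
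\max_A\ell\le\max_{P_i}\ell+\frac{\osc_{P_i}\ell}{n+1}\le2\max_{P_i}\ell-\ell(c_i).
\]
Therefore $x^*\in A\subseteq K_{i+1}$. Also $(K_{i+1}+c_i)/2\subseteq P_i\subseteq K_{i+1}$, which completes the induction.

We have $\epsilon\le\epsilon_I\le\min\{M,N\epsilon\}$. By \eqref{eq:inv} and one more contraction, $\{x\in K_I:f(x)\le\epsilon/4\}$ contains a translate of $\frac{\epsilon}{8\epsilon_I}K_I$, and hence a point of $\Y$. Lemma~\ref{lem:md} now gives the accuracy claim.

It remains to count queries. For $l=I-i\ge1$ we have $2^{l-1}N\epsilon<\epsilon_i\le\sigma$. Localization therefore uses at most
\[
\sum_{i<I}Nb_ir_i\le C\sum_{l\ge1}\frac{\sigma^2}{4^lN\epsilon^2}\Big(l+\log\frac N\delta\Big)\le C\frac{\sigma^2}{\epsilon^2}\Big(1+\log\frac1\delta\Big)
\]
queries. Mirror descent uses $2T=2\lceil32\kappa^2\sigma^2\mathsf L/\epsilon^2\rceil$ queries, and $\log|\Y|\le n\log(32\min\{N,M/\epsilon\})\le C\Gamma$.
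\end{proof}

The last lemma supplies the building block for the lower bound. It moves the minimizer of a quadratic while changing each value by only about $1/n$ in root mean square. The result is again the same quadratic near its new minimizer, so the construction can be repeated. Put
\[
R=\sqrt{n+2},\qquad a=\frac{R-\sqrt n}2=\frac1{R+\sqrt n},\qquad\chi_b(r)=\int_r^\infty(\min\{s,b-s\})_+\,ds.
\]
For $y\in\{-1,1\}^n$, define
\[
\phi_y(x)=\chi_R(\norm{x-y})-\chi_a(\norm{x-y/2}),\qquad F_y(x)=\tfrac12\norm x^2-\phi_y(x).
\]

\begin{lemma}\label{lem:hard}
\begin{enumerate}
\item[(a)] $F_y$ is convex with a $3$-Lipschitz gradient, and $\phi_y(x)=0$ for $\norm x\ge1/a$. Moreover, $\min F_y=a^2/4-1/2$, and $F_y(x)=\min F_y+\frac12\norm{x-y/2}^2$ for $\norm{x-y/2}\le a/2$.
\item[(b)] If $y$ is uniform on $\{-1,1\}^n$, then $\E\phi_y(x)^2\le87/n^2$ for every $x\in\R^n$.
\item[(c)] If $\inprod xy\le0$, then $F_y(x)-\min F_y>1/6$.
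\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\chi_b(r)=b^2/4-r^2/2$ for $r\le b/2$, and $\chi_b(r)=0$ for $r\ge b$. The latter gives the claim about the support, since $\sqrt n+R=1/a$.

The function $F^0(x)=\frac12\norm x^2-\chi_R(\norm{x-y})$ is an affine function plus a radial function about $y$, whose radial derivative is $r+(\min\{r,R-r\})_+$. This derivative vanishes at $0$, is nondecreasing and is $2$-Lipschitz. So $F^0$ is convex with a $2$-Lipschitz gradient.

The ball $\norm{x-y/2}\le a$ lies in the ball $\norm{x-y}\le R/2$, where $F^0(x)=\norm{x-y/2}^2-1/2$. On the smaller ball, $F_y$ is therefore radial about $y/2$, with derivative $2r-(\min\{r,a-r\})_+$. This is nondecreasing, is $3$-Lipschitz, and equals $r$ for $r\le a/2$. Elsewhere $F_y=F^0$. Thus $F_y$ has a Lipschitz gradient and its Hessian has eigenvalues in $[0,3]$ almost everywhere. Its minimum is $F_y(y/2)=a^2/4-1/2$.

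(b) Put $Y=\inprod{y}{x/\norm x}$, with $Y=0$ if $x=0$. Then
\[
R^2-\norm{x-y}^2=2+2Y\norm x-\norm x^2\le2+Y^2.
\]
Since $0\le\chi_R(r)\le\frac12(R-r)_+^2\le(R^2-r^2)_+^2/(2R^2)$, we get $\chi_R(\norm{x-y})\le(2+Y^2)^2/(2n)$. The even moments of $Y$ are at most those of a standard normal variable, so $\E(2+Y^2)^4\le345$. Also $0\le\chi_a\le a^2/4\le1/(16n)$. Hence $n^2\E\phi_y(x)^2\le345/4+1/256<87$.

(c) Here $\norm{x-y}\ge\sqrt n$, so $F_y(x)\ge-\frac12(R-\sqrt n)^2=-2a^2$. The gap is at least $1/2-9a^2/4$, which exceeds $1/6$ because $a^2<1/7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lil}(a)]
Let $L$ be a Lipschitz constant of $f$ on $\X$, and let $x^*$ be a minimizer. Take $k$ so large that $L/k\le V$ and that the first step of epoch $k$ uses at most $2^{k-1}$ queries. In the second step $\sigma=17V$, so by \eqref{eq:epsk} and \eqref{eq:cost} it also uses at most $2^{k-1}$ queries.

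By \eqref{eq:mom}, with probability at least $1-k^{-2}$, all estimates on $G_k$ are accurate to $3V$. A point of $G_k$ nearest to $x^*$ then has estimate at most $f^*+4V$, while all estimates are at least $f^*-3V$. That point is retained, and every retained point has value at most $f^*+14V$. Hence $x^*\in K^{(k)}$ and $\osc_{K^{(k)}}f\le15V$.

By Lemma~\ref{lem:run}, the output of epoch $k$ has error above $\epsilon^{(k)}$ with probability at most $2k^{-2}$. By the Borel--Cantelli lemma, this happens only finitely often a.s. For $2^{k+1}\le t<2^{k+2}$, the point $z_t$ is the output of epoch $k$, and $2^k>t/4$. So a.s., for all large $t$,
\[
f(z_t)-f^*\le8\kappa B_{\lceil t/4\rceil}+CnV\sqrt{\frac{n^2\log(2n)+\log\log t}{t}}.
\]
Eventually $\log\log t\ge n^2\log(2n)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lil}(b)]
Rescaling the variable $x$ changes neither the function values nor the noise, so we may assume $L_1=3$. After a translation, $\X$ contains a ball of some radius $r\le L_0$ about the origin.

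\emph{A random objective.} Let $f_1(x)=\frac12\norm x^2$ for $\norm x\le r$, and $f_1(x)=r\norm x-r^2/2$ otherwise. Let $y_2,y_3,\dots$ be independent and uniform on $\{-1,1\}^n$. Starting from $c_1=0$ and $\lambda_2=ar$, define for $k\ge2$
\[
f_k(x)=f_{k-1}(x)-\lambda_k^2\,\phi_{y_k}\Big(\frac{x-c_{k-1}}{\lambda_k}\Big),\qquad c_k=c_{k-1}+\frac{\lambda_ky_k}2,\qquad\lambda_{k+1}=\frac{a^2\lambda_k}{2k}.
\]
By induction and Lemma~\ref{lem:hard}(a), $f_{k-1}(x)=\min f_{k-1}+\frac12\norm{x-c_{k-1}}^2$ on the ball of radius $\lambda_k/a$ about $c_{k-1}$, and these balls are nested. On this ball,
\[
f_k(x)=\min f_{k-1}+\lambda_k^2F_{y_k}\big((x-c_{k-1})/\lambda_k\big),
\]
and outside it $f_k=f_{k-1}$. Hence $f_k$ is convex, has a $3$-Lipschitz gradient, and is minimized at $c_k\in\X$. Moreover,
\begin{equation}\label{eq:gap}
\inprod{x-c_{k-1}}{y_k}\le0\quad\Longrightarrow\quad f_k(x)-\min f_k\ge\lambda_k^2/6.
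\end{equation}
Inside the ball this is Lemma~\ref{lem:hard}(c). Outside it, $f_k(x)\ge\min f_{k-1}=\min f_k+\lambda_k^2(1/2-a^2/4)$.

The functions $f_k$ converge uniformly to a function $f$, and
\begin{equation}\label{eq:tail}
\sup|f-f_k|\le C_n\lambda_k^2/k^2.
\end{equation}
Both $f$ and $\frac32\norm x^2-f$ are convex, so $f$ has a $3$-Lipschitz gradient. Since $f$ is convex and equals $f_1$ outside a ball, it is $r$-Lipschitz.

\emph{Decoupling the scales.} Put
\[
t_1=0,\qquad t_k=\Big\lfloor\frac{n^2V^2\log k}{87\lambda_k^4}\Big\rfloor\quad(k\ge2).
\]
Let $\PP$ be the joint law of the sequence $(y_k)$, the random seed of the algorithm and the responses, when the Gaussian oracle evaluates $f$. Let $\QQ$ be the law when the oracle instead evaluates $f_k$ at the times $t_{k-1}<t\le t_k$. The chain rule for relative entropy and \eqref{eq:tail} give
\[
\KL(\PP\|\QQ)\le\sum_{k\ge2}\frac{t_k}{2V^2}\Big(\frac{C_n\lambda_k^2}{k^2}\Big)^2<\infty.
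\]
So $\PP$ is absolutely continuous with respect to $\QQ$.

\emph{Infinitely many errors.} Let $\mathcal G_k$ be generated by the seed, by $y_2,\dots,y_k$ and by the first $t_k$ responses. For $k$ with $t_k\ge1$, put
\[
E_k=\{\inprod{z_{t_k}-c_{k-1}}{y_k}\le0\}\in\mathcal G_k.
\]
Under $\QQ$, the vector $y_k$ is independent of $\mathcal G_{k-1}$. Condition on $\mathcal G_{k-1}$, and consider the joint law of $y_k$ and the responses at times $t_{k-1}<t\le t_k$. Compare it with the law $\QQ_0$ in which these responses come from $f_{k-1}$.

Under $\QQ_0$, the queries and $z_{t_k}$ are independent of $y_k$. Thus $\QQ_0(E_k)\ge1/2$ by symmetry. By Lemma~\ref{lem:hard}(b), the relative entropy of $\QQ_0$ with respect to the conditional law under $\QQ$ is at most
\[
\frac{t_k}{2V^2}\cdot\frac{87\lambda_k^4}{n^2}\le\frac12\log k.
\]
Lemma~\ref{lem:facts}(e) gives $\QQ(E_k|\mathcal G_{k-1})\ge1/(4k)$. By Lemma~\ref{lem:facts}(c), infinitely many $E_k$ occur $\QQ$-a.s., and hence $\PP$-a.s.

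On $E_k$, \eqref{eq:gap} and \eqref{eq:tail} give $f(z_{t_k})-f^*\ge(1/6-o(1))\lambda_k^2$. Since $\log(1/\lambda_k)\sim k\log k$, we have $\log\log t_k\sim\log k$, and so
\[
\lambda_k^2\sim nV\sqrt{\frac{\log\log t_k}{87\,t_k}}.
\]
As $6\sqrt{87}<56$, the asserted inequality holds $\PP$-a.s. By Fubini's theorem, it holds a.s. for almost every fixed sequence $(y_k)$, and any such sequence gives the required function.
\end{proof}

\begin{remark}
The two parts of Theorem~\ref{thm:lil} match for an unbiased oracle, and also whenever $B_t\le V\sqrt{\log\log t/t}$ for large $t$. For a constant bias $B$, part (a) gives a neighbourhood of size $CnB$. The Euclidean bound of \cite{PMK} for $L_0$-Lipschitz functions is of order $\sqrt{nBL_0D}$ at the best smoothing radius. We do not claim that $nB$ is the smallest limiting error, since exhaustive search reaches $2B$. Its merit is that polynomially many queries suffice, as we show next.
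\end{remark}

\subsection{Concentration Bound and Finite Time Analysis}
\begin{theorem}\label{thm:conc}
Let $0<\epsilon\le M$ and $0<\delta<1$, and let $\Gamma\le n^2\log(2n)$ be as in \eqref{eq:cost}.
\begin{enumerate}
\item[(a)] Suppose that $\osc_\X f\le M$ and that Assumption~\ref{as:oracle} holds with $B_1\le\epsilon/(112(n+1))$. Then $\mathrm{Run}(\X,M,\epsilon,\delta)$ returns a point $z$ with $\PP(f(z)-f^*>\epsilon)\le\delta$, and its number of queries is at most
\[
C_1\frac{n^2(M+2V)^2}{\epsilon^2}\Big(\Gamma+\log\frac1\delta\Big).
\]
\item[(b)] Let $\epsilon\le M/(6n^3)$. Suppose that an algorithm makes $T$ queries to the Gaussian oracle and achieves $\PP(f(z)-f^*>\epsilon)\le\delta$ for all convex $f$ with $\osc_\X f\le M$. Then
\[
T\ge\frac{n^2V^2}{3132\,\epsilon^2}\log\frac1{4\delta}.
\]
\end{enumerate}
In particular, if $M\le V$, $\epsilon\le M/(6n^3)$ and $\delta\le e^{-\Gamma}/8$, the query complexity on every convex body is $n^2V^2\epsilon^{-2}\log(1/\delta)$ up to absolute constants.
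\end{theorem}
\begin{proof}
Part (a) is Lemma~\ref{lem:run} with $K=\X$.

Part (b) is invariant under affine changes of variable. By Lemma~\ref{lem:facts}(b), we may assume that $\X$ lies between the balls of radii $\sqrt n/2$ and $n^{3/2}/2$ about the origin. Take $f=6\epsilon F_y$, with $y$ uniform on $\{-1,1\}^n$. Its minimizer $y/2$ lies in $\X$. Since $F_y(x)-\min F_y\le\frac12\norm x^2+\frac12$, we have $\osc_\X f\le6\epsilon n^3\le M$.

Let $\QQ$ be the joint law of $y$, the seed and the responses. Let $\QQ_0$ be the law when the oracle evaluates $3\epsilon\norm x^2$ instead. Under $\QQ_0$, the transcript is independent of $y$. Hence the event $E=\{\inprod zy\le0\}$ has $\QQ_0(E)\ge1/2$, and Lemma~\ref{lem:hard}(b) gives
\[
2\KL(\QQ_0\|\QQ)\le\frac{36\cdot87\,T\epsilon^2}{n^2V^2}.
\]
By Lemma~\ref{lem:hard}(c), $\QQ(E)\le\delta$. Lemma~\ref{lem:facts}(e) completes the proof.
\end{proof}

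\begin{remark}
The term $\Gamma$ is added to $\log(1/\delta)$ and does not multiply it. This is why the almost sure coefficient is $n$, although $n^{5/2}\epsilon^{-2}$ queries are needed for small expected error \cite{RH}. At constant confidence, the bound of \cite{ODG} has a better power of $n$ than ours. The admissible bias, of order $\epsilon/n$, is the level reached in \cite{BLNR} for deterministic errors, and it is free of the logarithmic loss in \cite[Theorem~5(b)]{ODG}. At high accuracy, no method with polynomially many queries can exceed this level by more than logarithmic factors \cite{RL}.
\end{remark}

The procedure in Theorem~\ref{thm:conc} depends on $\delta$. A selection rule of Lepski's type \cite{Lep} turns it into a bound in expectation.

\begin{corollary}\label{cor:mean}
Under the hypotheses of Theorem~\ref{thm:conc}(a), a point $z$ with $\E f(z)-f^*\le30\epsilon$ can be found with $Cn^4\log(2n)(M+V)^2/\epsilon^2$ queries.
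\end{corollary}
\begin{proof}
Consider the levels $l\ge0$ with $2^l\epsilon\le M$. For each level, let $z^l$ be the output of $\mathrm{Run}(\X,M,2^l\epsilon,4^{-l-1})$. Then use \eqref{eq:mom} to form estimates $\tilde f_l(z^0),\dots,\tilde f_l(z^l)$ that are all accurate to $2^l\epsilon$, except with probability $4^{-l-1}$. Level $l$ costs at most $Cn^4\log(2n)(l+1)^24^{-l}(M+V)^2/\epsilon^2$ queries, and these costs sum to the stated bound.

Return $z=z^i$ for the least level $i$ such that
\[
\tilde f_l(z^i)\le\tilde f_l(z^l)+3\cdot2^l\epsilon\quad\text{for all levels }l\ge i.
\]
The top level always passes this test. Say that a level fails if its run or one of its estimates misses the required accuracy. Let $L$ be one more than the largest failing level, with $L=0$ if none fails.

If $L$ is a level, it passes the test, so $i\le L$. The test for $i$ at $l=L$ then gives $f(z)-f^*\le6\cdot2^L\epsilon$. If $L$ is not a level, the same bound holds because $2^L\epsilon>M$. Finally, $\E2^L\le1+\sum_{l\ge0}2^{l+1}4^{-l}=5$.
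\end{proof}

\section{Conclusion}
The optimal almost sure rate of zeroth-order convex optimization with finite-variance noise is $nV\sqrt{\log\log t/t}$, up to absolute constants. It is the same on every convex body, and a Lipschitz gradient does not improve it. Mirror descent attains it once Gaussian smoothing is replaced by an approximated subgradient with no smoothing error. Three questions remain open: the exact constant in Theorem~\ref{thm:lil}, the smallest possible $\Gamma$ in Theorem~\ref{thm:conc}, and whether a polynomial-time algorithm can attain the same rate.

\end{document}
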